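# A SHORT PROOF OF A CORRECTED EXTRAGRADIENT THEOREM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES, WITH A COUNTEREXAMPLE TO THE ORIGINAL STATEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole, Jolaoso and Mewomo state that an anchored extragradient method with linesearch converges strongly in 2-uniformly convex, uniformly smooth Banach spaces. They assume that the variational inequality is solvable and that its operator is pseudomonotone and uniformly continuous on bounded sets. We show that this statement is false, even in a Hilbert space without constraints. We then give a short proof of a corrected theorem. The correction keeps all evaluations of the operator in the feasible set, reads the hyperplane step as a generalized projection, and adds one closedness assumption. That assumption holds for monotone operators, for sequentially weakly continuous operators, and in finite dimensions. If the algorithm is modified to retain its earlier cuts, the same proof works without the added assumption.

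*Key words and phrases.* Variational inequality; pseudomonotone operator; Halpern iteration; linesearch; Banach space; counterexample.

## 1. Introduction

Let $E$ be a real Banach space that is 2-uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty, closed and convex. For an operator $A:C\to E^*$, the variational inequality problem asks for a point of
$$S=VI(C,A):=\{q\in C:\langle Aq,x-q\rangle\ge0\ \text{ for all }x\in C\}.$$
The operator is *pseudomonotone* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

Korpelevich's extragradient method [11] needs a Lipschitz constant for $A$. Iusem and Svaiter [9] replaced this requirement by a linesearch that produces a separating hyperplane, and Iusem and Nasri [8] studied such a method in Banach spaces. Kanzow and Shehu [10] combined the linesearch with Halpern's anchoring [6] and obtained strong convergence for monotone operators in Hilbert spaces. Results for pseudomonotone operators in infinite dimensions, such as [18, 19], commonly assume sequential weak continuity as well.

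Oyewole, Jolaoso and Mewomo [14] make no such assumption. They take $C=\{z:g_i(z)\le0,\ 1\le i\le m\}$, where the $g_i$ are convex with Lipschitz gradients, and consider the following method. The notation $J,\phi,\Pi$ is recalled in Section 2.

**Algorithm 1.1** ([14, Algorithm 3.4]). Fix $x_0\in C$ and $\lambda,\mu,\eta\in(0,1)$. Let $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Starting from $x_1$ (which [14] leaves unspecified), put
$$
\begin{aligned}
w_n&=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jx_n),\\
C_n&=\{z:g_i(w_n)+\langle g_i'(w_n),z-w_n\rangle\le0,\ 1\le i\le m\},\\
z_n&=\Pi_{C_n}J^{-1}(Jw_n-\lambda Aw_n),\qquad r_n=w_n-z_n.
\end{aligned}
$$
Stop if $r_n=0$. Otherwise let $\theta_n$ be the largest $\theta\in\{\eta,\eta^2,\dots\}$ with
$$\langle A(w_n-\theta r_n),r_n\rangle\ge\tfrac\mu2\phi(w_n,z_n),\tag{1.1}$$
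and put
$$y_n=w_n-\theta_nr_n,\qquad \gamma_n=\frac{\langle Ay_n,w_n-y_n\rangle}{\|Ay_n\|^2},\qquad u_n=w_n-\gamma_nAy_n,$$
$$x_{n+1}=J^{-1}\big((1-\beta_n)Jw_n+\beta_nJ\Pi_{C_n}u_n\big).$$

Their main result [14, Theorem 4.6] asserts that $x_n\to\Pi_Sx_0$ whenever $S\ne\emptyset$ and $A$ is pseudomonotone and uniformly continuous on bounded sets. **That statement is false, so it cannot be proved as printed.** There are three obstacles.

(i) Outside Hilbert space, the formula for $u_n$ subtracts an element of $E^*$ from an element of $E$. The proof in [14] treats $u_n$ as the generalized projection of $w_n$ onto $\{z:\langle Ay_n,z-y_n\rangle=0\}$. We adopt this reading.

(ii) The iterates can leave $C$, and the linesearch can then fail to terminate (Example 5.1).

(iii) When $C=E$ is a Hilbert space, neither difficulty arises. Even there, $\{x_n\}$ may have no strongly convergent subsequence (Theorem 5.2).

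We remove (ii) by projecting onto $C$ when the method would otherwise evaluate $A$ outside $C$. We remove (iii) in either of two ways. Theorem 4.4 adds the closedness assumption A3 of Section 3. Theorem 4.7 adds no assumption, but makes the algorithm retain its earlier cuts.

The closest general convergence argument we know is that of Aoyama, Kimura and Kohsaka [2] for projected Halpern iterations. Like [14], it uses Alber's auxiliary inequality, a lemma on recursive inequalities, and a division into two cases by Maingé's lemma [13]. Our proof needs none of these, and it does not need to show first that $x_{n+1}-x_n\to0$. We measure the effect of the anchor by $\phi(p,x_0)-\phi(w_n,x_0)$, where $p=\Pi_Sx_0$. A single estimate then gives boundedness and, by the minimality of $p$, convergence. The idea of examining only subsequences along which the descent vanishes is known; see Saejung and Yotkaew [15] and He and Yang [7]. Our linesearch analysis is a condensed form of the standard one [8, 9, 10].

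Section 2 lists the background facts. Section 3 states the corrected method, Section 4 proves convergence, and Section 5 gives the counterexamples.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $J$ be the normalized duality mapping, determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, and let
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. We use three standard facts about $E$.

* The space $E$ is reflexive, and $J:E\to E^*$ is a bijection that is uniformly continuous on bounded sets [16].
* There is $c>0$ such that [20]
$$\phi(x,y)\ge c\|x-y\|^2\qquad(x,y\in E).\tag{2.1}$$
* If $K\subset E$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $z=\Pi_Kx$ on $K$, and [1]
$$\langle Jx-Jz,y-z\rangle\le0\qquad(y\in K).\tag{2.2}$$

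The first lemma is a form of the three-point inequality of Chen and Teboulle [3].

**Lemma 2.1.** *Let $K\subset E$ be nonempty, closed and convex. Let $a,b\in E$, $t\in[0,1]$ and $z=\Pi_KJ^{-1}(tJa+(1-t)Jb)$. Then for every $y\in K$,*
$$\phi(y,z)\le t\,[\phi(y,a)-\phi(z,a)]+(1-t)\,[\phi(y,b)-\phi(z,b)].$$

*Proof.* Expanding gives $\phi(y,a)-\phi(z,a)-\phi(y,z)=2\langle Jz-Ja,y-z\rangle$, and likewise for $b$. Average these identities with weights $t$ and $1-t$, and apply (2.2). □

The second lemma is also classical; (2.3) is Minty's characterization.

**Lemma 2.2.** *Let $A:C\to E^*$ be pseudomonotone and uniformly continuous on bounded sets. Then $A$ is bounded on bounded sets, and*
$$S=\{q\in C:\langle Ax,x-q\rangle\ge0\ \text{ for all }x\in C\}.\tag{2.3}$$
*In particular, $S$ is closed and convex.*

*Proof.* In a bounded convex subset of $C$, every segment can be cut into a fixed number of pieces on each of which $A$ varies by at most $1$. This gives boundedness. In (2.3), pseudomonotonicity gives the inclusion $\subset$. For the converse, test with $q+t(x-q)$, divide by $t$, and let $t\downarrow0$. □

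## 3. The Extragradient Method

**Statement 3.1.** Throughout Sections 3 and 4, $E$ is a real 2-uniformly convex and uniformly smooth Banach space, and $C\subset E$ is nonempty, closed and convex.

**Assumption 3.2.** Conditions A1 and A2 are those of [14] and are always in force. Condition A3 is used only where indicated.

* **A1.** $A:C\to E^*$ is pseudomonotone and uniformly continuous on bounded sets.
* **A2.** $S\neq\emptyset$.
* **A3.** If $v_k\in C$, $v_k\rightharpoonup q$, and $\langle Av_k,x-v_k\rangle\to0$ uniformly for $x$ in each bounded subset of $C$, then $q\in S$.

When $C$ has an interior point, the uniform convergence in A3 says exactly that $\|Av_k\|\to0$. For any $C$, condition A3 holds in each of the following cases.

(a) *$A$ is monotone.* Then $\langle Ax,x-q\rangle=\lim\langle Ax,x-v_k\rangle\ge\lim\langle Av_k,x-v_k\rangle=0$, and (2.3) applies.

(b) *$A$ is sequentially weak-to-weak continuous.* Then $\langle Aq,x-q\rangle=\lim\,[\langle Av_k,x-v_k\rangle-\langle Av_k,q-v_k\rangle]=0$.

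(c) *$E$ is finite-dimensional.* By A1, this is a case of (b).

**Assumption 3.3.** The parameters always satisfy $\lambda,\mu,\eta\in(0,1)$ and

* **B1.** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
* **B2.** $\beta_n\in[0,1]$ and $\liminf\beta_n>0$.

**Algorithm 3.4.**

*Step I.* Choose $x_0,x_1\in E$. Carry out Steps II–IV for $n=1,2,\dots$

*Step II.* Put $w_n=\Pi_CJ^{-1}(\alpha_nJx_0+(1-\alpha_n)Jx_n)$. Choose any closed convex set $C_n\supset C$, and put
$$z_n=\Pi_{C_n}J^{-1}(Jw_n-\lambda Aw_n),\qquad r_n=w_n-z_n.$$
If $w_n-\eta r_n\notin C$, reset $C_n=C$ and recompute $z_n$ and $r_n$.

*Step III.* Let $\theta_n$ be the largest $\theta\in\{\eta,\eta^2,\dots\}$ satisfying (1.1), and put $y_n=w_n-\theta_nr_n$.

*Step IV.* With $H_n=\{z\in E:\langle Ay_n,z-y_n\rangle\le0\}$, put
$$u_n=\Pi_{H_n}w_n,\qquad x_{n+1}=J^{-1}\big((1-\beta_n)Jw_n+\beta_nJ\Pi_{C_n}u_n\big).$$

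**Remark 3.5.** Consider an infinite run of Algorithm 1.1, read as in (i), that evaluates $A$ only on its domain $C$. It is also a run of Algorithm 3.4. Indeed, its sets $C_n$ contain $C$ by convexity of the $g_i$. The projection $\Pi_C$ in Step II changes nothing, and no reset occurs. Finally, $r_n\ne0$ and (1.1) give $w_n\notin H_n$, so $\Pi_{H_n}w_n$ is the generalized projection onto the boundary of $H_n$. In a Hilbert space this point is $w_n-\gamma_nAy_n$.

**Proposition 3.6.** *At each iteration,*
$$2\langle Aw_n,r_n\rangle\ge\phi(w_n,z_n)\ge c\|r_n\|^2,\tag{3.1}$$
*and a number $\theta\in(0,\eta]$ satisfies (1.1) whenever*
$$\|A(w_n-\theta r_n)-Aw_n\|\le\tfrac12(1-\mu)c\|r_n\|.\tag{3.2}$$
*Algorithm 3.4 is well defined, and $S\subset H_n$ for all $n$.*

*Proof.* Since $w_n\in C_n$, (2.2) gives
$$2\lambda\langle Aw_n,r_n\rangle\ge2\langle Jw_n-Jz_n,r_n\rangle=\phi(w_n,z_n)+\phi(z_n,w_n).$$
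As $\lambda<1$, this proves (3.1). Step II ensures that $w_n-\theta r_n\in C$ for $0\le\theta\le\eta$. Under (3.2), the left side of (1.1) is at least
$$\tfrac12\phi(w_n,z_n)-\tfrac12(1-\mu)c\|r_n\|^2\ge\tfrac\mu2\phi(w_n,z_n).$$
Condition (3.2) holds for all small $\theta$ by continuity, and trivially if $r_n=0$. So the linesearch terminates. Since $y_n\in C$, (2.3) gives $S\subset H_n$. □

## 4. Convergence Analysis

Put $d_n=\|w_n-u_n\|$ and $D=C\cap\bigcap_nH_n$. The set $D$ is closed and convex, and it contains $S$.

**Proposition 4.1.** *Let $p\in D$, $a_n=\phi(p,x_n)$ and $b_n=\phi(p,x_0)-\phi(w_n,x_0)$. Then*
$$a_{n+1}+c\beta_nd_n^2\le\phi(p,w_n)\le(1-\alpha_n)a_n+\alpha_nb_n.\tag{4.1}$$
*The sequences $\{x_n\}$ and $\{w_n\}$ are bounded.*

*Proof.* The right inequality follows from Lemma 2.1 applied to $w_n$. The same lemma with $t=1$, used for $C_n$ and then for $H_n$, gives
$$\phi(p,\Pi_{C_n}u_n)\le\phi(p,u_n)\le\phi(p,w_n)-cd_n^2.$$
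With $K=E$, it gives $a_{n+1}\le(1-\beta_n)\phi(p,w_n)+\beta_n\phi(p,\Pi_{C_n}u_n)$. The left inequality follows.

Since $b_n\le\phi(p,x_0)$, induction in (4.1) bounds both $a_n$ and $\phi(p,w_n)$ by $\max\{a_1,\phi(p,x_0)\}$. Now apply (2.1). □

In the next two lemmas, $f_n$ is the affine function $f_n(x)=\langle Aw_n,x-w_n\rangle$, and all limits are taken along the given subsequence.

**Lemma 4.2.** *If $d_n\to0$ along a subsequence, then $\liminf_n\inf_Kf_n\ge0$ for every nonempty bounded set $K\subset C$.*

*Proof.* By Lemma 2.2 and (3.1), the sequences $\{Aw_n\}$ and $\{r_n\}$ are bounded. So the points $w_n-\theta r_n$ with $0\le\theta\le\eta$ lie in one bounded subset of $C$. On this set $A$ is uniformly continuous and bounded by some $M$.

Fix $\varepsilon>0$. By uniform continuity, a single $\theta\in\{\eta,\eta^2,\dots\}$ satisfies (3.2) for all $n$ with $\|r_n\|\ge\varepsilon$. For these $n$ we have $\theta_n\ge\theta$. Since $u_n\in H_n$, (1.1) then yields
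$$Md_n\ge\langle Ay_n,w_n-u_n\rangle\ge\langle Ay_n,w_n-y_n\rangle=\theta_n\langle Ay_n,r_n\rangle\ge\tfrac12\theta\mu c\varepsilon^2.$$
Thus $d_n\to0$ forces $r_n\to0$, and hence $Jw_n-Jz_n\to0$. For $x\in K\subset C_n$, (2.2) gives
$$\lambda f_n(x)\ge\langle Jw_n-Jz_n,x-z_n\rangle-\lambda\langle Aw_n,r_n\rangle,$$
and the right side tends to $0$ uniformly on $K$. □

The next lemma is the only place where A3 is needed. It adapts the usual perturbation argument (compare [12, 18]) so that the perturbed point stays in $C$.

**Lemma 4.3.** *Assume A3. If $d_n\to0$ and $w_n\rightharpoonup q$ along a subsequence, then $q\in S$.*

*Proof.* Suppose $q\notin S$. Since $q\in C$, (2.3) provides $\bar x\in C$ with $\langle A\bar x,\bar x-q\rangle<0$. As $A$ is continuous and $\{w_n\}$ is bounded, there are $\delta>0$ and $n_0$ such that $\langle Ax,x-w_n\rangle<0$ for all $x\in C$ with $\|x-\bar x\|\le\delta$ and all $n\ge n_0$ in the subsequence. By pseudomonotonicity, $f_n(x)<0$ for these $x$ and $n$.

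Given a nonempty bounded $K\subset C$, choose $t\in(0,1)$ with $t\|x-\bar x\|\le\delta$ on $K$. Then
$$(1-t)f_n(\bar x)+tf_n(x)=f_n(\bar x+t(x-\bar x))<0\qquad(x\in K,\ n\ge n_0).$$
Lemma 4.2 gives $\liminf f_n(\bar x)\ge0$, so $\limsup_n\sup_Kf_n\le0$. By Lemma 4.2 again, $f_n\to0$ uniformly on $K$. Now A3 gives $q\in S$, a contradiction. □

**Theorem 4.4.** *In the setting of Statement 3.1, assume A1–A3 and Assumption 3.3. Then every sequence $\{x_n\}$ generated by Algorithm 3.4 converges strongly to $p=\Pi_Sx_0$.*

*Proof.* Fix $\varepsilon>0$. We claim that
$$\alpha_nb_n-c\beta_nd_n^2\le\alpha_n\varepsilon\qquad\text{for all large }n.\tag{4.2}$$
Otherwise, along a subsequence, $b_n>\varepsilon$ and $c\beta_nd_n^2<\alpha_n\phi(p,x_0)\to0$. By B2, $d_n\to0$ along it. Pass to a further subsequence with $w_n\rightharpoonup q$. Then $q\in S$ by Lemma 4.3, while
$$\phi(q,x_0)\le\liminf\phi(w_n,x_0)\le\phi(p,x_0)-\varepsilon.$$
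This contradicts the minimality of $p$ and proves (4.2).

By (4.1) and (4.2), $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for all large $n$. Since $\sum\alpha_n=\infty$, iterating gives $\limsup a_n\le\varepsilon$. Hence $a_n\to0$, and $x_n\to p$ by (2.1). □

By Remark 3.5, this gives the following corrected form of [14, Theorem 4.6].

**Corollary 4.5.** *In the setting of Statement 3.1, assume A1–A3, and read $u_n$ as in (i). Then every infinite run of Algorithm 1.1 that evaluates $A$ only on $C$ converges strongly to $\Pi_Sx_0$.*

**Remark 4.6.** Theorem 4.4 also holds with the explicit step
$$u_n=J^{-1}(Jw_n-t\gamma_nAy_n),$$
where $t\in(0,2c)$ is fixed and $\gamma_n=0$ if $r_n=0$. To see this, redefine $d_n=\gamma_n\|Ay_n\|$. Then $\langle Ay_n,w_n-y_n\rangle\le Md_n$, as Lemma 4.2 requires. For $p\in H_n$, writing $s=\|u_n-w_n\|$, we have
$$
\begin{aligned}
\phi(p,u_n)-\phi(p,w_n)&=-\phi(u_n,w_n)+2t\gamma_n\langle Ay_n,p-u_n\rangle\\
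&\le-cs^2+2td_ns-2td_n^2\le-t(2-t/c)\,d_n^2.
\end{aligned}
$$
So (4.1) holds with a different positive constant, and the rest of the proof is unchanged.

If the cuts are retained, A3 and Lemma 4.3 become unnecessary. Retaining cuts is the device of the shrinking projection method [17]; for variational inequalities, see Ye and He [21].

**Theorem 4.7.** *In the setting of Statement 3.1, assume only A1, A2 and Assumption 3.3. In the definition of $w_n$ in Algorithm 3.4, replace $\Pi_C$ by $\Pi_{D_n}$, where $D_n=C\cap\bigcap_{j<n}H_j$. Then $x_n\to\Pi_Sx_0$.*

*Proof.* By induction and Proposition 3.6, $S\subset D_n\subset C$, so the method is well defined. Since $D\subset D_n\subset C$, the proofs of Proposition 4.1 and Lemma 4.2 apply unchanged.

Put $p=\Pi_Dx_0$. The sets $D_n$ are weakly closed and decreasing, so every weak cluster point of $\{w_n\}$ lies in $D$. Use this fact in place of Lemma 4.3, and $D$ in place of $S$, in the proof of Theorem 4.4. It gives $a_n\to0$ and $x_n\to p$.

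Now (4.1) gives $w_n\to p$ and $d_n\to0$. By Lemma 4.2 and continuity, $\langle Ap,x-p\rangle=\lim f_n(x)\ge0$ for all $x\in C$. Thus $p\in S\subset D$, and so $p=\Pi_Sx_0$. □

## 5. Counterexamples to the Original Statement

This section justifies the corrections and is not used in the proofs above. Both examples concern Algorithm 1.1 in a Hilbert space, with
$$x_1=x_0,\qquad\lambda=\mu=\eta=\beta_n=\tfrac12,\qquad\alpha_n=\tfrac1{n+1}.\tag{5.1}$$

**Example 5.1.** Let $E=\mathbb R$, $m=1$, $g_1(x)=x^2-1$, $A\equiv-24$ and $x_0=0$. Then $C=[-1,1]$ and $S=\{1\}$. We get $w_1=0$, $C_1=\mathbb R$ and $z_1=12$, so the first trial point is $6\notin C$.

Extending $A$ to $\mathbb R$ by the same constant does not help. We then get $y_1=u_1=6$, $x_2=3$, $w_2=2$, $C_2=(-\infty,5/4]$ and $r_2=3/4$. For $n=2$, the left side of (1.1) equals $-18$ for every $\theta$, so the linesearch never ends.

A related failure of cuts at infeasible points is noted by Díaz Millán [4, Example 4.6].

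In the second example we prescribe the orbit first and then build an operator that produces it, in the spirit of Genel and Lindenstrauss [5].

**Theorem 5.2.** *There are a real Hilbert space $E$, a point $x_0\in E$ and an operator $A:E\to E$ with the following properties. The operator is pseudomonotone and uniformly continuous on bounded sets, and $VI(E,A)=\{0\}$. With $C=E$ (take $m=1$ and $g_1\equiv-1$) and the parameters (5.1), Algorithm 1.1 generates an infinite sequence $\{x_n\}$ that has no strongly convergent subsequence.*

*Proof.* Let $E$ be the space of complex-valued $L^2$ functions on $[-1,1]$ for the probability measure $d\nu=(1-|t|)\,dt$, with the real inner product $\operatorname{Re}\int f\bar g\,d\nu$. Put $(Bf)(t)=itf(t)$. Then $B$ is injective, $\|B\|\le1$, and $\langle Bf,f\rangle=0$ for all $f$.

Put $\chi_s(t)=e^{-ist}$. By the Riemann–Lebesgue lemma, $\chi_s\rightharpoonup0$ as $s\to\infty$. Moreover $\langle\chi_s,\chi_{s'}\rangle=\kappa(s-s')$, where
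$$\kappa(s)=\int\cos(st)\,d\nu(t)=\frac{2(1-\cos s)}{s^2}\ge0,\qquad\kappa(0)=1.$$
For $|s|\le1$, the integral shows that $\kappa(s)\ge\cos1>\frac12$.

*Step 1: the orbit.* For $k=0,1,\dots$, put
$$s_n=\begin{cases}n^{-2},&4^k\le n<2\cdot4^k,\\ n^{-2/3},&2\cdot4^k\le n<4^{k+1}.\end{cases}$$
Let $x_0=x_1$ be the constant function $1$, and define
$$w_n=\frac{x_0+nx_n}{n+1},\qquad y_n=w_n-s_nBw_n,\qquad x_{n+1}=w_n-\tfrac12\sigma_nBy_n,$$
where
$$\sigma_n=\frac{\langle By_n,w_n-y_n\rangle}{\|By_n\|^2}=\frac{s_n\|Bw_n\|^2}{\|Bw_n\|^2+s_n^2\|B^2w_n\|^2}\in\Big[\frac{s_n}{1+s_n^2},\,s_n\Big].$$
By induction, $w_n$ and $y_n$ are polynomials in $t$ of exact degrees $2n-2$ and $2n-1$. Hence the denominators are nonzero, and the points $w_1,y_1,w_2,y_2,\dots$ are distinct.

Since $\langle By_n,y_n\rangle=0$, the point $w_n-\sigma_nBy_n$ is the orthogonal projection of $w_n$ onto $(By_n)^\perp$. By induction, $\|x_{n+1}\|\le\|w_n\|\le1$.

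*Step 2: no subsequence converges.* We have
$$x_{n+1}=w_n-\tfrac12\sigma_nBw_n+\tfrac12\sigma_ns_nB^2w_n,\qquad|\sigma_n-s_n|\le s_n^3.$$
Together with $|e^{-i\xi}-1+i\xi|\le\xi^2/2$ for real $\xi$, this gives $\|x_{n+1}-\chi_{s_n/2}\,w_n\|\le2s_n^2$.

Put $\tau_n=\frac12\sum_{1\le j<n}s_j$, so that $\tau_0=\tau_1=0$. Multiplication by $\chi_s$ is an isometry, and $(n+2)w_{n+1}=1+(n+1)x_{n+1}$. Induction therefore yields
$$\Big\|(n+1)w_n-\sum_{j=0}^n\chi_{\tau_n-\tau_j}\Big\|\le2\sum_{1\le j<n}(j+1)s_j^2=O(n^{2/3}).\tag{5.2}$$

For $n\ge4$, let $N$ be the power of $4$ with $4N\le n<16N$, and put $h_n=\chi_{\tau_n-\tau_N}$. The indices in $[2N,4N)$ give $\tau_n-\tau_N\ge N(4N)^{-2/3}\to\infty$, so $h_n\rightharpoonup0$. For $N\le j<2N$ we have $0\le\tau_j-\tau_N\le1$. Since $\kappa\ge0$, (5.2) gives
$$\langle w_n,h_n\rangle=\frac1{n+1}\sum_{j=0}^n\kappa(\tau_j-\tau_N)+o(1)\ge\frac{N}{2(n+1)}+o(1)\ge\frac1{32}+o(1).$$
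Along a strongly convergent subsequence of $\{w_n\}$, the left side would tend to $0$. So there is no such subsequence. The same holds for $\{y_n\}$ and $\{x_n\}$, because $y_n-w_n\to0$ and $x_n-w_n\to0$.

*Step 3: the operator.* By Step 2, the set $W=\{w_n,y_n:n\ge1\}$ has no accumulation point. Thus $W$ is closed, and $\delta_v=\operatorname{dist}(v,W\setminus\{v\})>0$ for each $v\in W$. Put $\rho_v=4s_n$ for $v\in\{w_n,y_n\}$, and define
$$\rho(x)=\operatorname{dist}(x,W)+\sup_{v\in W}\rho_v\max\Big\{0,\,1-\frac{\|x-v\|}{\delta_v}\Big\},\qquad Ax=\rho(x)Bx.$$
The function $\rho$ is positive everywhere and bounded on bounded sets, and $\rho(v)=\rho_v$ on $W$. Since $s_n\to0$, the supremum is a uniform limit of maxima of finitely many Lipschitz functions. Hence $\rho$ is uniformly continuous, and $A$ is uniformly continuous on bounded sets.

Since $\langle Bx,y-x\rangle=\langle By,y-x\rangle$ and $\rho>0$, the operator $A$ is pseudomonotone. Also $VI(E,A)=A^{-1}(0)=\{0\}$.

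It remains to check that Algorithm 1.1 follows the orbit of Step 1. We have $C_n=E$, so $r_n=\frac12Aw_n=2s_nBw_n\ne0$. The first trial point is $w_n-\frac12r_n=y_n$. It passes (1.1), because
$$\langle Ay_n,r_n\rangle=8s_n^2\|Bw_n\|^2=2\|r_n\|^2.$$
Finally $\gamma_nAy_n=\sigma_nBy_n$, so the next iterate is $w_n-\frac12\sigma_nBy_n=x_{n+1}$. □

**Remark 5.3.** By Remark 3.5, this orbit is also a run of Algorithm 3.4. So A3 cannot be deleted from Theorem 4.4.

The example also locates the decisive gap in [14]. The proof of Lemma 4.5 there chooses vectors $b_{n_k}$ with $\langle Aw_{n_k},b_{n_k}\rangle=1$ and treats $\epsilon b_{n_k}$ as small. However, $\|b_{n_k}\|\ge1/\|Aw_{n_k}\|$, and in our example $Aw_n\to0$.

## 6. Conclusion

Theorem 4.6 of [14] is false as stated. Once the algorithm is made well defined, its conclusion holds under the added condition A3, which covers monotone operators, sequentially weakly continuous operators and all finite-dimensional problems. It also holds without A3 if the earlier cuts are retained. In both cases the proof rests on the single estimate (4.1). The corrected method may need projections onto $C$, and the variant in Theorem 4.7 gains one constraint per iteration.
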